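\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}

\title{Optimal Spectral Approximation by Shared-Marginal Low-Rank Factors: Application to Doubly Stochastic Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
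Low-rank doubly stochastic (DS) clustering replaces the first $k$ Laplacian eigenvectors of a graph by nonnegative factors with exact marginals. We determine the worst-case cost of this replacement. For every connected weighted graph and every $k$, there is a nonnegative factor $U$ with $O(k)$ columns such that $W=U\operatorname{Diag}(g)^{-1}U^\top$ has the prescribed marginals and its Laplacian matches the rank-$k$ spectral model within a factor $O(\log k)$ on every vector. No eigengap, density, or generative model is assumed, and the bounds do not depend on the number of vertices. The factor $\log k$ is optimal, even among all DS matrices of rank $k^{O(1)}$. More generally, distortion $\Delta$ costs $\log r\asymp k^{\Theta(1/\Delta)}\log k$ in the rank $r$. The proof shows that every graph has a partition into $O(k)$ cells on which the within-cell variance of every function is at most $O(\log k)/\lambda_{k+1}$ times its energy. At rank exactly $k$, we show that the spectral embedding has $k$-means cost at most $300(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$, which is optimal up to the constant.
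\end{abstract}

\section{Introduction}
\label{sec:intro}
Spectral clustering summarizes a similarity graph by a few Laplacian eigenvectors~\cite{ShiMalik,Luxburg}. These vectors have entries of both signs, so they are not memberships, and the low-rank matrix they generate is not a graph. Doubly stochastic (DS) clustering instead seeks a summary that is itself a graph with balanced degrees~\cite{Zass,Yang}. Its scalable form is the shared-marginal factorization
\begin{equation}
\label{eq:model}
\begin{gathered}
W=U\diag(g)^{-1}V^\top,\qquad U,V\in\R_+^{n\times r},\\
U\ones=V\ones=a,\qquad U^\top\ones=V^\top\ones=g,
\end{gathered}
\end{equation}
where $a=\ones$ in the DS case. Anchor graphs~\cite{LiuHeChang} are the case $U=V$.

Optimization over \eqref{eq:model} is now inexpensive. Hu~\cite{Hu} reduced the Kullback--Leibler projection onto its constraints to a convex problem in $r-1$ variables and used it in an exactly feasible clustering method. That work also reports a tension. Anchor operators are nonnegative, stochastic, and positive semidefinite (PSD), but unconstrained Nystr\"om operators can be more accurate. It asks for operators that have both advantages.

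Behind this request is a question that no optimization guarantee addresses. \emph{How much of a graph's spectral structure is lost by requiring nonnegative factors and exact marginals?} If $k$ eigenvectors could only be matched by exponentially many nonnegative columns, a fast solver would be of little use. The comparison must also be multiplicative. Clusters are visible in the smallest eigenvalues and cuts, and an additive error can erase them.

We answer the question for all graphs. Let $L$ be the Laplacian, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The rank-$k$ spectral model has Laplacian $L_k=\min\{L/\lambda_{k+1},I\}$, where the minimum is applied to eigenvalues. For $k\ge2$ we construct a row-stochastic $U$ with $O(k)$ columns such that
\begin{equation}
\label{eq:intro}
\tfrac34L_k\preceq I-U\diag(g)^{-1}U^\top\preceq O(\log k)\,L_k .
\end{equation}
No DS matrix of polynomial rank improves the order of the logarithm.

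The nearest antecedent is a lemma of Kwok, Lau, Lee, Oveis Gharan, and Trevisan~\cite{Kwok}. It approximates one scalar function by a function with $O(k)$ values, with error controlled by $\lambda_{k+1}$. Its partition depends on the function, and intersecting the partitions of $k$ eigenvectors can create $k^{\Theta(k)}$ cells. Inequality \eqref{eq:intro} needs $O(k)$ cells that serve every function at once.

There are two difficulties. First, a vector-valued embedding can have structure at arbitrarily many scales. We treat all scales together by using a kernel whose bandwidth is the distance to the current centers. Second, duality gives only a random partition, and sampling a few of its cells leaves vertices uncovered, which violates the marginals. We keep only the centroids of the selected cells and prove that every vertex can be reassigned to them.

We obtain four results.
\begin{itemize}[leftmargin=1.25em]
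\item \textbf{Quantization controlled by one eigenvalue.} Theorem~\ref{thm:quant} shows that any Euclidean embedding of a graph has $9k$-means cost at most $O(\log k)/\lambda_{k+1}$ times its energy, in any dimension. With exactly $k$ centers the factor is $O(\log^2k)$.
\item \textbf{Spectral approximation at linear rank.} Theorem~\ref{thm:main} proves \eqref{eq:intro} for arbitrary prescribed marginals. The upper inequality holds even for a hard partition.
\item \textbf{A dimension-free eigengap theorem.} Theorem~\ref{thm:gap} shows that a large constant ratio $\lambda_{k+1}/\lambda_k$ already forces the spectral projector to be close to a $k$-cluster partition matrix in relative Frobenius norm.
\item \textbf{The rank--distortion tradeoff.} Theorem~\ref{thm:main} lowers the distortion to any level between a constant and $\log k$ by increasing the rank. Theorem~\ref{thm:lower} gives a lower bound of the same form for all DS matrices, however they are factored.
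\end{itemize}

Each theorem is followed by a short sketch. Appendices~\ref{app:quant}--\ref{app:lower} prove all four in full.

\section{Related Work}
\label{sec:related}
\subsection{Low-rank doubly stochastic models}
Tied factors appear in anchor graphs~\cite{LiuHeChang} and in DS decomposition~\cite{Yang}. Two factors with a shared marginal come from low-rank optimal transport~\cite{Forrow,Scetbon21} and were applied to graph clustering in~\cite{Hu}. The approximation bounds of~\cite{Scetbon22} concern transport cost and depend on the sample size or on covering numbers. For reversible Markov chains, Fornace and Lindsey~\cite{Fornace} bound the error of a landmark-based reduced chain by a Nystr\"om residual. The regularity lemma of Oveis Gharan and Trevisan~\cite{OGTreg} applies to graphs with few large adjacency eigenvalues, but it uses signed terms and has additive error in cut norm.

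\subsection{Higher eigenvalues and graph partitions}
Higher-order Cheeger inequalities produce many sparse cuts from many small eigenvalues~\cite{LOT,LRTV}. We need the complementary direction, which extracts structure from the fact that $\lambda_{k+1}$ is not small. In that direction, \cite{OGTexp} partitions a graph into at most $k$ pieces of inner conductance $\Omega(\lambda_{k+1}/k^2)$. Passing from this to a variance bound through Cheeger's inequality loses a power of $k$ and squares the eigenvalue. The step approximation of~\cite{Kwok} avoids both losses for a single scalar function.

A uniform bound of within-cell variance by energy is called the weak approximation property in algebraic multigrid, where eigenvectors are known to give the optimal coarse space~\cite{XuZikatanov}. In that language, Theorem~\ref{thm:main} says that piecewise-constant aggregation is optimal on every graph, up to a constant factor in size and $O(\log k)$ in quality.

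\subsection{Eigengaps and spectral clustering}
Structure theorems for spectral clustering compare $\lambda_{k+1}$ with the conductance of an optimal $k$-way partition~\cite{PSZ,MacgregorSun}. That conductance can be much larger than $\lambda_k$. Among results that use eigenvalues alone, Davies~\cite{Davies} derives approximate indicator bases from a spectral gap, with constants that grow with $k$. Bolla and Tusn\'ady~\cite{BollaTusnady} bound the two-means cost of the second eigenvector by $\lambda_2/\lambda_3$ and raise the corresponding question for larger $k$. Theorem~\ref{thm:gap} covers every $k$ with one constant. Table~\ref{tab:related} collects the closest statements.

\begin{table*}[t]
\centering
\caption{Closest guarantees that pass from eigenvalues to a small combinatorial model.}
\label{tab:related}
\small
\begin{tabular}{p{3.9cm}p{3.0cm}p{3.7cm}p{5.2cm}}
\toprule
Result & Size & Object controlled & Guarantee\\
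\midrule
Step approximation~\cite{Kwok} & $O(k)$ values & one scalar function & variance $O(1/\lambda_{k+1})\times$ energy\\
Expander partition~\cite{OGTexp} & at most $k$ cells & cuts inside each cell & conductance $\Omega(\lambda_{k+1}/k^2)$\\
Structure theorem~\cite{MacgregorSun} & $k$ cells & first $k$ eigenvectors & cost $\le k\times(k\text{-way conductance})/\lambda_{k+1}$\\
\textbf{Theorem~\ref{thm:main}} & $O(k)$ cells or anchors & all functions at once & variance $O(\log k/\lambda_{k+1})\times$ energy\\
\textbf{Theorem~\ref{thm:gap}} & $k$ cells & first $k$ eigenvectors & cost $O(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Proposed Method}
\label{sec:method}
\subsection{Spectral and shared-marginal energies}
Let $A=A^\top\ge0$ be the weight matrix of a connected graph on $[n]$, and let $L=\diag(A\ones)-A$. Fix any $a\in\R_{++}^n$ and write $D_a=\diag(a)$. The choice $a=\ones$ gives the DS setting, and $a=A\ones$ gives the normalized Laplacian. For a map $F:[n]\to\R^d$, set
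\[
\|F\|_a^2=\sum_xa_x|F_x|^2,\qquad
\En(F)=\frac12\sum_{x,y}A_{xy}|F_x-F_y|^2 .
\]
Let $Lf_i=\lambda_iD_af_i$, where $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and the $f_i$ are orthonormal for $\langle\cdot,\cdot\rangle_a$. Throughout, $1\le k<n$ and $\gamma=\lambda_{k+1}$, and $C$ denotes an absolute constant. The \emph{truncated energy} is
\begin{equation}
\label{eq:Ek}
\En_k(f)=\sum_i\min\{\lambda_i/\gamma,1\}\langle f,f_i\rangle_a^2\le\En(f)/\gamma .
\end{equation}
For a matrix $W$, put $\En_W(f)=f^\top(D_a-W)f$. Then $\En_k=\En_{W_k}$ for
\[
W_k=\sum_{i\le k}(1-\lambda_i/\gamma)D_af_if_i^\top D_a .
\]
This matrix has rank at most $k$ and both marginals $a$, but it generally has negative entries. We say that $W$ has \emph{distortion} at most $\Delta$ if $\alpha\En_k\le\En_W\le\alpha\Delta\En_k$ for some $\alpha>0$.

For a nonempty $S\subseteq[n]$, let $\bar f_S$ be the $a$-weighted mean of $f$ on $S$, and let $\Var_S(f)=\sum_{x\in S}a_x(f_x-\bar f_S)^2$. For $U\ge0$ with $U\ones=a$, delete zero columns and write
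\[
W(U)=U\diag(U^\top\ones)^{-1}U^\top .
\]

\begin{proposition}[The benchmark and the model]
\label{prop:basic}
If $\rank W\le k$ and $\En_W\le\En/\Lambda$ with $\Lambda>0$, then $\Lambda\le\lambda_{k+1}$. The matrix $W(U)$ is nonnegative and PSD, has both marginals $a$, and satisfies
\begin{equation}
\label{eq:variance}
\En_{W(U)}(f)=\min_{\theta}\sum_{x,j}U_{xj}(f_x-\theta_j)^2\le\|f\|_a^2 .
\end{equation}
\end{proposition}

\begin{proof}
Some nonzero $f$ in the span of $f_1,\dots,f_{k+1}$ has $Wf=0$. For this $f$, $\|f\|_a^2=\En_W(f)\le\gamma\|f\|_a^2/\Lambda$. The structural properties of $W(U)$ follow from its definition. The minimum in \eqref{eq:variance} is attained at $\theta_j=(U^\top f)_j/(U^\top\ones)_j$, and $\theta=0$ gives the inequality.
\end{proof}

Thus $W_k$ attains the best constant in \eqref{eq:Ek} among all matrices of rank at most $k$, with no sign or marginal constraint.

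\subsection{Quantization of graph embeddings}
Define the weighted $N$-means cost
\[
c_N(F)=\min_{\Theta\subset\R^d,\ 1\le|\Theta|\le N}\ \sum_xa_x\dist(F_x,\Theta)^2 .
\]
For an integer $s\ge1$, let
\begin{equation}
\label{eq:M}
M(k,s)=
\begin{cases}
8k,&64s\ge\ln(8k),\\
\bigl\lceil2(8k)^{1+16k^{1/s}}\bigr\rceil,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}[Dimension-free quantization]
\label{thm:quant}
For every $F:[n]\to\R^d$ and every integer $s\ge1$,
\begin{equation}
\label{eq:quant}
c_{M(k,s)+k}(F)\le4840\,s\,\En(F)/\lambda_{k+1}.
\end{equation}
Moreover,
\[
c_{9k}(F)\le\frac{C\ln(2k)}{\lambda_{k+1}}\En(F),\qquad
c_k(F)\le\frac{C\ln^2(2k)}{\lambda_{k+1}}\En(F).
\]
\end{theorem}

\emph{Proof sketch.}
Every Lipschitz image of $F$ has small energy and therefore lies near a $k$-dimensional subspace. For functions supported on distinct Voronoi cells, this shows that some center is cheap to delete. For the features of a variable-bandwidth kernel, it shows that $M(k,s)$ new centers remove three quarters of the cost, apart from an error $O(s\En(F)/\gamma)$. Inserting these centers and then deleting as many is a contraction. See Appendix~\ref{app:quant}.

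\subsection{Spectral approximation with exact marginals}

\begin{theorem}[Shared-marginal spectral approximation]
\label{thm:main}
The following statements hold for every connected graph, every $a\in\R^n_{++}$, and every $1\le k<n$.

\textbf{(i) One partition for all functions.}
There is a partition $\mathcal P$ of $[n]$ into at most $81k$ cells such that, for all $f\in\R^n$,
\begin{equation}
\label{eq:poincare}
\sum_{S\in\mathcal P}\Var_S(f)\le C\ln(2k)\,\En_k(f)\le\frac{C\ln(2k)}{\lambda_{k+1}}\En(f).
\end{equation}

\textbf{(ii) Two-sided approximation.}
There is $U\in\R_+^{n\times r}$ with $r\le80k$ and $U\ones=a$ such that, for all $f\in\R^n$,
\begin{equation}
\label{eq:two-sided}
\tfrac34\,\En_k(f)\le\En_{W(U)}(f)\le C\ln(2k)\,\En_k(f).
\end{equation}

\textbf{(iii) Smaller distortion at larger rank.}
For every integer $s\ge1$, statements (i) and (ii) hold with $Cs$ in place of $C\ln(2k)$, using at most $\exp(Ck^{1/s}\ln(2k))$ cells or columns.
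\end{theorem}

\emph{Proof sketch.}
Apply Theorem~\ref{thm:quant} to every linear image of the scaled eigenvector embedding. Minimax duality gives a random partition that satisfies \eqref{eq:poincare} in expectation. Spectral sparsification selects $O(k)$ of its cells on which any function of small energy and large norm must be visible. The distance to their centroids has small energy and is small on those cells, so it has small norm. A second use of duality assigns all vertices to these centroids. One resolvent step adds the lower bound in \eqref{eq:two-sided} and preserves the marginals. See Appendix~\ref{app:main}.

\begin{corollary}[Eigenvalues and cuts]
\label{cor:cuts}
Let $W=W(U)$ be as in Theorem~\ref{thm:main}(ii), and let $\lambda_i(W)$ be the $i$th smallest eigenvalue of $I-D_a^{-1}W$. For $i\le k+1$,
\[
\frac34\,\frac{\lambda_i}{\lambda_{k+1}}\le\lambda_i(W)\le C\ln(2k)\frac{\lambda_i}{\lambda_{k+1}} .
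\]
If $a=A\ones$, then $W$ has the same degrees as $A$, and the weight of every cut in $W$ lies between $3/8$ and $C\ln(2k)/\lambda_{k+1}$ times its weight in $A$.
\end{corollary}

\begin{proof}
The first claim is the min--max principle applied to \eqref{eq:two-sided}. If $a=A\ones$, then $\lambda_n\le2$, so $\En/2\le\En_k\le\En/\gamma$. Apply \eqref{eq:two-sided} to indicator vectors.
\end{proof}

\subsection{Clustering at rank exactly $k$}
For the spectral embedding itself, both the logarithm and the extra cells can be removed.

\begin{theorem}[An eigengap forces clusters]
\label{thm:gap}
Let $u_x=(f_1(x),\dots,f_k(x))$. Then
\begin{equation}
\label{eq:gap}
c_k(u)\le300\,\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .
\end{equation}
In particular, for $a=\ones$ and $\Pi_k=\sum_{i\le k}f_if_i^\top$, there is a hard assignment matrix $U$ with at most $k$ columns such that
\[
\|W(U)-\Pi_k\|_F^2\le600\,\frac{\lambda_k}{\lambda_{k+1}}\,\|\Pi_k\|_F^2 .
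\]
\end{theorem}

\emph{Proof sketch.}
The squared entries of the spectral projector define a fractional clustering that opens exactly $k$ centers. One Lipschitz test map bounds its cost in a scale-invariant distance. Rounding gives $k$ centers together with the origin, and the deletion argument removes one of them. See Appendix~\ref{app:gap}.

\begin{remark}[Borrowed tools]
Testing $\lambda_{k+1}$ with Lipschitz functions of an embedding is standard in~\cite{Kwok,LOT,LRTV}, and the correlation bound \eqref{eq:corr} is used in the manner of~\cite{BRS}. Repeated deletion of centers follows the reverse greedy idea of~\cite{CKY}. The kernel \eqref{eq:kernel} is a classical PSD kernel on hyperbolic space~\cite{Faraut}. Lemma~\ref{lem:barrier} is the barrier method of~\cite{BSS}, combining its variants in~\cite{CHS,CNW}. The final resolvent step is analogous to smoothed aggregation~\cite{XuZikatanov}.
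\end{remark}

\begin{algorithm}[t]
\caption{Spectral Anchor Construction}
\label{alg:main}
\begin{algorithmic}[1]
\Require Graph $A$, marginal $a$, integer $2\le k<n$.
\State Form $F_x=(\sqrt{\gamma/\lambda_i}\,f_i(x))_{2\le i\le k}$.
\State Find a mixture of partitions into at most $9k$ cells whose mean within-cell scatter is $\preceq O(\log k)I$.
\State Select at most $80k$ cells by Lemma~\ref{lem:barrier}, and let $\theta_j$ be their centroids.
\State Over $U_0\ge0$ with $U_0\ones=a$, minimize the largest eigenvalue of $\sum_{x,j}(U_0)_{xj}(F_x-\theta_j)(F_x-\theta_j)^\top$.
\State Return $U=D_a(D_a+L/\gamma)^{-1}U_0$ and $g=U^\top\ones$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
Algorithm~\ref{alg:main} constructs the factor in Theorem~\ref{thm:main}(ii), with a larger absolute constant, using polynomially many arithmetic operations and eigendecompositions and one semidefinite program.

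The quantizer of Theorem~\ref{thm:quant} can start from all $n$ points and delete down to $9k$ centers, at cost at most $16n\En(F)/\gamma$ by \eqref{eq:delete2}. It then needs $O(\log n)$ cycles of insertion and deletion. Line~2 uses matrix multiplicative weights~\cite{AroraKale} with this quantizer as the oracle. Averaging each weight matrix with $I/(k-1)$ bounds every returned scatter matrix by $O(k\log k)I$, so $O(k\log k)$ calls suffice. Line~3 takes $80k$ barrier steps, and line~4 has one semidefinite constraint of order $k-1$. The output occupies $O(nk)$ storage. The hard partition in part~(i) uses an existence theorem, and we claim no efficient algorithm for it.

\section{Worst-Case Graphs}
\label{sec:lower}
\subsection{Optimality of the distortion}

\begin{theorem}[Lower bound for all DS matrices]
\label{thm:lower}
Let $1\le\Delta\le(\ln k)/20$ and $a=\ones$. There is a hypercube graph with more than $k$ vertices on which every DS matrix $W$ of distortion at most $\Delta$ satisfies
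\[
\ln\rank W\ge\tfrac1{20}\,k^{1/(10\Delta)}\ln k .
\]
In particular, for each fixed $p$, rank $k^p$ forces worst-case distortion $\Omega(\log k)$.
\end{theorem}

\emph{Proof sketch.}
Small distortion forces one step of $W$ to retain a constant correlation with every coordinate of the cube. The mutual information of that step is then linear in the dimension, and it is at most $\ln\rank W$. See Appendix~\ref{app:lower}.

The linear rank in Theorem~\ref{thm:main}(ii) is also of the right order. If $\lambda_k/\lambda_{k+1}$ is small enough, \eqref{eq:two-sided} makes $W$ positive definite on a $k$-dimensional space.

\subsection{Optimality of the eigengap bound}
Let $k$ be even and $0<\delta\le1$. Take $k/2$ disjoint three-vertex paths with unit edges and vertex weights $(1,\delta,1)$. Each path has eigenvalues $0$, $1$, and $1+2/\delta$, so the ratio in \eqref{eq:gap} is at most $k\delta/4$. The $3k/2$ embedded points have pairwise squared distances at least $1/2$. Any $k$ centers therefore leave $k/2$ points at squared distance at least $1/8$, which gives $c_k(u)\ge k\delta/16$. Joining the paths by light edges changes both quantities arbitrarily little. Hence only the constant in \eqref{eq:gap} can be improved.

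\section{Discussion}
\label{sec:discussion}
Theorems~\ref{thm:main} and~\ref{thm:lower} give a worst-case answer to the design question in~\cite{Hu}. A nonnegative, PSD, exactly stochastic operator can track the rank-$k$ spectral model with a constant-factor increase in rank, and a logarithmic distortion is the unavoidable price. The upper bound uses $U=V$, while the lower bound allows any DS matrix. Untying the factors, or even allowing signed factors, therefore does not change the order of the worst-case distortion. It may still help on particular data or for other losses.

The results concern what the model can represent and how to construct one good factor. They do not show that mirror descent on an observed-edge loss finds it. The constants are not optimized, and we report no experiments. The right side of \eqref{eq:poincare} is the energy of the whole graph, so the cells need not induce connected subgraphs or expanders.

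Two questions remain. We do not know whether \eqref{eq:two-sided} holds with polylogarithmic distortion at rank exactly $k$. We also do not know whether $\log^2k$ in Theorem~\ref{thm:quant} can be lowered to $\log k$.

\section{Conclusion}
\label{sec:conclusion}
On every graph, $O(k)$ nonnegative columns with exact marginals reproduce the rank-$k$ spectral energy within a factor $O(\log k)$. This factor is optimal at polynomial rank, and the rank needed for smaller distortion obeys upper and lower bounds of the same form. When $\lambda_{k+1}/\lambda_k$ is large, exactly $k$ hard clusters approximate the spectral projector, with a relative error bound that is independent of both $k$ and $n$.

\appendices

\section{Proof of the quantization theorem}
\label{app:quant}
For a Euclidean-valued map $\Phi$, let
\[
\widehat\Phi_x=\sum_{i\le k}f_i(x)\sum_ya_yf_i(y)\Phi_y .
\]
Expanding each coordinate in the eigenbasis gives
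\begin{equation}
\label{eq:spec}
\|\Phi\|_a^2-\|\widehat\Phi\|_a^2=\|\Phi-\widehat\Phi\|_a^2\le\En(\Phi)/\gamma .
\end{equation}
The values of $\widehat\Phi$ span at most $k$ dimensions. Hence some orthogonal projection $P$ of rank at most $k$ on the target space satisfies
\begin{equation}
\label{eq:proj}
\sum_xa_x|(I-P)\Phi_x|^2\le\En(\Phi)/\gamma .
\end{equation}
Fix $F$, and write $\eta=\En(F)/\gamma$ and $c_N=c_N(F)$.

\begin{lemma}[Deleting a center]
\label{lem:delete}
For $N>k$,
\begin{equation}
\label{eq:delete}
c_{N-1}\le c_N+\frac{8\eta+2\sqrt{8\eta c_N}}{N-k}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:delete2}
c_{N-1}+16\eta\le\frac{N-k+1}{N-k}\,(c_N+16\eta).
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal set $\Theta=\{\theta_1,\dots,\theta_N\}$; if fewer centers suffice, there is nothing to prove. Put $\rho_x=\dist(F_x,\Theta)$ and
\[
\psi_j(x)=\dist(F_x,\Theta\setminus\{\theta_j\})-\rho_x\ge0 .
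\]
At each $x$, at most one $\psi_j(x)$ is nonzero. Also $|\psi_j(x)-\psi_j(y)|\le2|F_x-F_y|$. The map $\psi=(\psi_1,\dots,\psi_N)$ therefore has $\En(\psi)\le8\En(F)$.

The matrix $\sum_xa_x\psi(x)\psi(x)^\top$ is diagonal with entries $\|\psi_j\|_a^2$. By \eqref{eq:proj}, its $N-k$ smallest entries, indexed by a set $J$, sum to at most $8\eta$. Deleting $\theta_j$ increases the cost by $\|\psi_j\|_a^2+2\langle\psi_j,\rho\rangle_a$. Since $\|\sum_{j\in J}\psi_j\|_a^2\le8\eta$, these increases sum over $J$ to at most $8\eta+2\sqrt{8\eta c_N}$. The smallest one gives \eqref{eq:delete}. Then $2\sqrt{8\eta c_N}\le c_N+8\eta$ gives \eqref{eq:delete2}.
\end{proof}

\begin{lemma}[A variable-bandwidth kernel]
\label{lem:kernel}
Let $\rho_x=\dist(F_x,\Theta)$ for a finite nonempty $\Theta$. On $\{x:\rho_x>0\}$ define
\begin{equation}
\label{eq:kernel}
\kappa_{xy}=\frac{2\rho_x\rho_y}{\rho_x^2+\rho_y^2+|F_x-F_y|^2}\in(0,1].
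\end{equation}
For each $t>0$ there are Euclidean points $z_x$ and unit vectors $\phi_x$ with
\[
\langle\phi_x,\phi_y\rangle=\kappa_{xy}^t=e^{-|z_x-z_y|^2/2}.
\]
Moreover,
\begin{gather}
|F_x-F_y|^2\le2\rho_x\rho_y(\kappa_{xy}^{-1}-1)\le2|F_x-F_y|^2,\label{eq:k1}\\
2\rho_x\rho_y(1-\kappa_{xy}^t)\le2t|F_x-F_y|^2,\label{eq:k2}\\
\kappa_{xy}>2/\sqrt5\ \Longrightarrow\ |F_x-F_y|<\rho_x/2.\label{eq:k3}
\end{gather}
\end{lemma}

\begin{proof}
With $b_x(\tau)=\rho_x^te^{-\tau\rho_x^2}$,
\[
\kappa_{xy}^t=\frac{2^t}{\Gamma(t)}\int_0^\infty\tau^{t-1}b_x(\tau)b_y(\tau)e^{-\tau|F_x-F_y|^2}\,d\tau .
\]
Gaussian kernels are PSD, so $(\kappa^t_{xy})$ is PSD for every $t>0$, and its diagonal is one. This gives $\phi_x$. Schoenberg's theorem~\cite{Schoenberg} states that if $(e^{-tq_{xy}})$ is PSD for all $t>0$ and $q_{xx}=0$, then $q$ is a squared Euclidean distance. Taking $q=-\ln\kappa$ and rescaling gives $z_x$.

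The middle term of \eqref{eq:k1} equals $(\rho_x-\rho_y)^2+|F_x-F_y|^2$, and $|\rho_x-\rho_y|\le|F_x-F_y|$. Next, $1-\kappa^t\le-t\ln\kappa\le t(\kappa^{-1}-1)$ gives \eqref{eq:k2}. Finally, if $|F_x-F_y|\ge\rho_x/2$, the denominator in \eqref{eq:kernel} is at least $\frac54\rho_x^2+\rho_y^2\ge\sqrt5\rho_x\rho_y$. This proves \eqref{eq:k3}.
\end{proof}

\begin{lemma}[Packing near a subspace]
\label{lem:pack}
Let $z_1,\dots,z_m$ be Euclidean points, and let $\phi_i$ satisfy $\langle\phi_i,\phi_j\rangle=e^{-|z_i-z_j|^2/2}$. Suppose that an orthogonal projection $P$ of rank at most $k$ has $|P\phi_i|^2\ge1/2$ for all $i$. If $|z_i-z_j|^2\ge64s$ for $i\ne j$, then $m\le M(k,s)$.
\end{lemma}

\begin{proof}
For weights $\nu_i\ge0$ and vectors $w_i$, the Cauchy--Schwarz inequality for $P$ and $\sum_i\nu_iw_iw_i^\top$ gives
\begin{equation}
\label{eq:corr}
\Bigl(\sum_i\nu_i|Pw_i|^2\Bigr)^2\le k\sum_{i,j}\nu_i\nu_j\langle w_i,w_j\rangle^2 .
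\end{equation}

\textbf{Step 1: large separation.}
Suppose that $m'$ of the points have pairwise squared distances at least $\ln(8k)$. Uniform weights on their vectors $\phi_i$ give $1/4\le k/m'+1/8$, so $m'\le8k$. This proves the first case of \eqref{eq:M}. Choosing such a subset maximal also shows that some ball of squared radius $\ln(8k)$ contains at least $m/(8k)$ points.

\textbf{Step 2: centering at a mode.}
Let $\beta=16k^{1/s}$ and $Q(h)=\sum_ie^{-\beta|z_i-h|^2}$. Translate the points so that $Q$ is maximized at $h=0$. By Step~1, $Q(0)\ge m(8k)^{-1-\beta}$. It suffices to prove $Q(0)<2$, so assume $Q(0)\ge2$.

Define the probability vector $\nu_i=e^{-\beta|z_i|^2}/Q(0)$. Maximality says that
\[
\sum_i\nu_ie^{2\beta\langle z_i,h\rangle}\le e^{\beta|h|^2}\qquad\text{for all }h .
\]
For a unit vector $v$ and $\tau>0$, take $h=\pm\tau v$. Markov's inequality gives $\nu\{i:|\langle z_i,v\rangle|\ge\tau\}\le2e^{-\beta\tau^2}$. Integrating this tail yields
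\begin{equation}
\label{eq:moment}
\sum_i\nu_i\langle z_i,v\rangle^{2s}\le2\,s!\,\beta^{-s}.
\end{equation}
By separation, at most one point has $|z_i|^2<16s$, and its weight is at most $1/Q(0)\le1/2$. Let $\mathcal I$ index the other points, so that $\nu(\mathcal I)\ge1/2$.

\textbf{Step 3: removing low degrees.}
After an isometric embedding of the ambient space, we may write
\[
\phi_i=e^{-|z_i|^2/2}\bigoplus_{\ell\ge0}\frac{z_i^{\otimes\ell}}{\sqrt{\ell!}},
\]
because these vectors have the prescribed Gram matrix. Let $w_i$ be the part with $\ell\ge s$. For $i\in\mathcal I$, the number $|\phi_i-w_i|^2$ is the probability that a Poisson variable of mean $|z_i|^2$ is less than $s$. It is at most $2^se^{-|z_i|^2/2}\le2e^{-8}$. Hence $|Pw_i|\ge1/2$.

For $i,j\in\mathcal I$, let $\zeta_{ij}=\langle z_i,z_j\rangle/(|z_i||z_j|)$. Then
\[
|\langle w_i,w_j\rangle|\le|\zeta_{ij}|^se^{-(|z_i|-|z_j|)^2/2}\le|\zeta_{ij}|^s .
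\]
Apply \eqref{eq:corr} on $\mathcal I$, followed by \eqref{eq:moment} with $v=z_j/|z_j|$:
\[
\frac1{64}\le k\sum_{i,j\in\mathcal I}\nu_i\nu_j\zeta_{ij}^{2s}
\le\frac{2k\,s!}{(16s\beta)^s}\le\frac2{256^s}\le\frac1{128}.
\]
This is a contradiction.
\end{proof}

\begin{lemma}[Inserting centers]
\label{lem:insert}
For $N\ge1$ and $M=M(k,s)$,
\[
c_{N+M}\le c_N/4+1202\,s\eta .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be optimal for $c_N$, and apply Lemma~\ref{lem:kernel} with $t=300s$. Set $\Phi_x=\rho_x\phi_x$, with $\Phi_x=0$ when $\rho_x=0$. By \eqref{eq:k2},
\begin{align*}
|\Phi_x-\Phi_y|^2&=(\rho_x-\rho_y)^2+2\rho_x\rho_y(1-\kappa_{xy}^t)\\
&\le(2t+1)|F_x-F_y|^2,
\end{align*}
where the second term is absent if $\rho_x\rho_y=0$. Let $P$ be given by \eqref{eq:proj}.

Call a vertex with $\rho_x>0$ good if $|P\phi_x|^2\ge1/2$. All other vertices together contribute at most $2(2t+1)\eta\le1202s\eta$ to the cost. Choose a maximal set of good vertices whose points $z_x$ have pairwise squared distances at least $64s$. It has at most $M$ elements by Lemma~\ref{lem:pack}. Add their images under $F$ to $\Theta$.

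Every good $x$ has a chosen $y$ with $\kappa_{xy}^t>e^{-32s}$. Thus $\kappa_{xy}>e^{-32/300}>2/\sqrt5$. By \eqref{eq:k3}, the contribution of $x$ drops by a factor of at least four.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
If $\eta=0$, then $F$ is constant, so assume $\eta>0$. Let $N=M+k$. Multiplying \eqref{eq:delete2} over the indices $N+1,\dots,N+M$ and applying Lemma~\ref{lem:insert} gives
\begin{align*}
c_N+16\eta&\le\frac{2M+1}{M+1}(c_{N+M}+16\eta)\\
&\le c_N/2+2404s\eta+32\eta .
\end{align*}
Hence $c_N\le4840s\eta$. The choice $s=\lceil\ln(8k)/64\rceil$ gives the bound on $c_{9k}$.

For the last claim, put $y_N=\max\{1,\sqrt{c_N/(8\eta)}\}$. By \eqref{eq:delete}, for every $N>k$,
\[
y_{N-1}^2\le y_N^2+\frac{3y_N}{N-k}\le\Bigl(y_N+\frac{3}{2(N-k)}\Bigr)^2 .
\]
Therefore $y_k\le y_{9k}+\frac32\sum_{j=1}^{8k}j^{-1}\le C\ln(2k)$.
\end{proof}

\section{Proof of the spectral approximation theorem}
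\label{app:main}
We include the proof of the following form of the barrier method~\cite{BSS,CHS,CNW}, since we need both a trace bound and terms of arbitrary rank.

\begin{lemma}[Sparsification]
\label{lem:barrier}
Let $B=\sum_iB_i\ne0$ be a finite sum of PSD matrices, and let $\tr B\le T$ for an integer $T$. There are $\sigma_i\ge0$, at most $8T$ of them nonzero, such that
\[
B-\tfrac12I\preceq\sum_i\sigma_iB_i\preceq3B+\tfrac12I .
\]
\end{lemma}

\begin{proof}
Start from $G_0=0$ and add one positive multiple of some $B_i$ at each step. We maintain that
\[
X_t=4TI+3tB-G_t,\qquad Y_t=4TI-tB+G_t
\]
are positive definite, with $\tr(BX_t^{-1})\le1/4$ and $\tr(BY_t^{-1})\le1/4$. This holds at $t=0$.

Let $x_\ell$ and $y_\ell$ be the eigenvalues of $BX_t^{-1}$ and $BY_t^{-1}$. They lie in $[0,1/4]$. Thus $X=X_t+3B$ and $Y=Y_t-B$ are positive definite. The eigenvalues of $BX^{-1}$ and $BY^{-1}$ are $x'_\ell=x_\ell/(1+3x_\ell)$ and $y'_\ell=y_\ell/(1-y_\ell)$. It follows that $\sum y'_\ell\le1/3$ and that the positive numbers
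\[
\delta_X=\sum_\ell(x_\ell-x'_\ell),\qquad\delta_Y=\sum_\ell(y'_\ell-y_\ell)
\]
satisfy $\delta_X\ge3\sum(x'_\ell)^2$ and $\delta_Y\le\sum(y'_\ell)^2$. Define
\begin{align*}
p_i&=\tr(B_iX^{-1}BX^{-1})/\delta_X+\tr(B_iX^{-1}),\\
q_i&=\tr(B_iY^{-1}BY^{-1})/\delta_Y-\tr(B_iY^{-1}).
\end{align*}
Then $\sum_ip_i\le\frac13+\frac14<1-\frac13\le\sum_iq_i$. Choose $i$ with $0\le p_i<q_i$, and set $G_{t+1}=G_t+B_i/q_i$.

Since $\tr(B_iX^{-1})<q_i$, the matrix $X_{t+1}=X-B_i/q_i$ is positive definite, as is $Y_{t+1}=Y+B_i/q_i$. Each eigenvalue of a PSD matrix is at most its trace. Conjugating by $X^{1/2}$ and $Y^{1/2}$ therefore verifies
\begin{align*}
X_{t+1}^{-1}&\preceq X^{-1}+\frac{X^{-1}B_iX^{-1}}{q_i-\tr(B_iX^{-1})},\\
Y_{t+1}^{-1}&\preceq Y^{-1}-\frac{Y^{-1}B_iY^{-1}}{q_i+\tr(B_iY^{-1})}.
\end{align*}
Taking traces against $B$ gives
\begin{align*}
\tr(BX_{t+1}^{-1})&\le\tr(BX^{-1})+\delta_X=\tr(BX_t^{-1}),\\
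\tr(BY_{t+1}^{-1})&\le\tr(BY^{-1})-\delta_Y=\tr(BY_t^{-1}).
\end{align*}
The invariant is preserved, and $G_{8T}/(8T)$ is the required sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=1$, the one-cell partition and $U=a$ give $\En_1$ exactly. Let $k\ge2$, fix $s$, and put $K=4840s$ and $N=M(k,s)+k$. Define
\[
F_x=\bigl(\sqrt{\gamma/\lambda_i}\,f_i(x)\bigr)_{2\le i\le k},\qquad(Fv)_x=\langle F_x,v\rangle .
\]
Let $\mathcal H$ be the set of PSD matrices of order $k-1$ and trace one. For $H\in\mathcal H$, the map $x\mapsto H^{1/2}F_x$ has energy $\gamma$.

Every $f$ is the sum of a constant, some $Fv$, and a function $f'$ in the span of $f_{k+1},\dots,f_n$. In this decomposition $\En_k(f)=|v|^2+\|f'\|_a^2$. Suppose $q$ is a PSD quadratic form with $q(\ones)=0$ and $q\le\|\cdot\|_a^2$. The triangle inequality for $\sqrt q$ and the Cauchy--Schwarz inequality show that
\begin{equation}
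\label{eq:extend}
q(Fv)\le K'|v|^2\ \ \forall v\quad\Longrightarrow\quad q\le(K'+1)\En_k .
\end{equation}

\textbf{Step 1: a random partition.}
For a cell $S$, let
\[
\Sigma_S=\sum_{x\in S}a_x(F_x-\bar F_S)(F_x-\bar F_S)^\top .
\]
For every $H\in\mathcal H$, Theorem~\ref{thm:quant} gives a partition into at most $N$ cells with $\sum_S\tr(H\Sigma_S)\le K$. There are finitely many partitions, so the minimax theorem gives one distribution on them that satisfies this inequality in expectation for all $H$. Let $\nu_S$ be the probability that $S$ is a cell. Then
\[
\sum_{S\ni x}\nu_S=1,\qquad\sum_S\nu_S\le N,\qquad\sum_S\nu_S\Sigma_S\preceq KI .
\]
Write $a(S)=\sum_{x\in S}a_x$. Applying \eqref{eq:extend} to $q=\sum_S\nu_S\Var_S$ gives
\begin{equation}
\label{eq:random}
\|f\|_a^2\le\sum_S\nu_Sa(S)\bar f_S^{\,2}+(K+1)\En_k(f).
\end{equation}

\textbf{Step 2: selecting cells.}
Let $w_S=D_a^{1/2}\ones_S/\sqrt{a(S)}$, a unit vector. Apply Lemma~\ref{lem:barrier} with $T=N+k$ to the block-diagonal matrices
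\[
B_S=\nu_S\bigl(w_Sw_S^\top\oplus\Sigma_S/K\bigr).
\]
The weights $\omega_S=\sigma_S\nu_S$ are supported on $r\le8(N+k)$ cells. The upper bound on the second block gives
\begin{equation}
\label{eq:upper}
\sum_S\omega_S\Sigma_S\preceq4KI .
\end{equation}
Test the lower bound on the first block with $D_a^{1/2}f$, and combine it with \eqref{eq:random} and \eqref{eq:Ek}. For every $f$ this gives
\begin{equation}
\label{eq:detect}
\|f\|_a^2\le2\sum_S\omega_Sa(S)\bar f_S^{\,2}+2(K+1)\En(f)/\gamma .
\end{equation}
Taking $f=\ones$ shows that $r\ge1$.

\textbf{Step 3: assigning every vertex.}
Let $\theta_1,\dots,\theta_r$ be the centroids $\bar F_S$ of the selected cells. For $H\in\mathcal H$, put
\[
\rho_x=\min_j|H^{1/2}(F_x-\theta_j)| .
\]
Distance to a set is $1$-Lipschitz, so $\En(\rho)\le\gamma$. For a selected cell $S$,
\[
a(S)\bar\rho_S^{\,2}\le\sum_{x\in S}a_x\rho_x^2\le\tr(H\Sigma_S).
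\]
Now \eqref{eq:upper} and \eqref{eq:detect} give $\|\rho\|_a^2\le10K+2\le12K$.

The quantity $\|\rho\|_a^2$ is the minimum of $\sum_{x,j}U_{xj}|H^{1/2}(F_x-\theta_j)|^2$ over $U\ge0$ with $U\ones=a$. This expression is bilinear in $(U,H)$, and the centroids do not depend on $H$. The minimax theorem therefore gives $U_0\ge0$ with $U_0\ones=a$ and
\begin{equation}
\label{eq:assign}
\sum_{x,j}(U_0)_{xj}(F_x-\theta_j)(F_x-\theta_j)^\top\preceq12KI .
\end{equation}
By \eqref{eq:variance} and \eqref{eq:extend},
\begin{equation}
\label{eq:one-sided}
0\le\En_{W(U_0)}\le(12K+1)\En_k .
\end{equation}

\textbf{Step 4: the lower inequality.}
Let $R=(D_a+L/\gamma)^{-1}D_a$. The matrix $D_a+L/\gamma$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries, so $R\ge0$ entrywise. Also $R\ones=\ones$, $R^\top a=a$, and $Rf_i=f_i/(1+\lambda_i/\gamma)$.

The factor $U=R^\top U_0$ is thus nonnegative, has row sums $a$, and has the same column sums as $U_0$. Hence $W(U)=R^\top W(U_0)R$, and
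\[
\En_{W(U)}(f)=\|f\|_a^2-\|Rf\|_a^2+\En_{W(U_0)}(Rf).
\]
For $\tau\ge0$,
\[
\tfrac34\min\{\tau,1\}\le1-(1+\tau)^{-2}\le2\min\{\tau,1\}.
\]
Together with \eqref{eq:one-sided} and $\En_k(Rf)\le\En_k(f)$, this proves
\[
\tfrac34\En_k\le\En_{W(U)}\le(12K+3)\En_k .
\]

\textbf{Step 5: a hard partition.}
We use the theorem of Marcus, Spielman, and Srivastava~\cite[Theorem~1.4]{MSS}. If $v_i$ are independent, finitely supported random vectors with $\sum_i\E v_iv_i^\top=I$ and $\E|v_i|^2\le\epsilon$, then $\|\sum_iv_iv_i^\top\|_2\le(1+\sqrt\epsilon)^2$ with positive probability. The conclusion also holds when $\sum_i\E v_iv_i^\top\preceq I$, by adding short deterministic vectors.

Independently assign each $x$ to $j$ with probability $(U_0)_{xj}/a_x$, and let $v_x=\sqrt{a_x/(12K)}\,(F_x-\theta_j)$. By \eqref{eq:assign}, $\sum_x\E v_xv_x^\top\preceq I$. Fewer than $k$ vertices have $\E|v_x|^2>1$; make these singleton cells. Apply the cited theorem with $\epsilon=1$ to the others.

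Replacing the center of a cell by its centroid can only decrease its scatter matrix in the PSD order. We obtain a partition into at most $r+k$ cells with $\sum_S\Sigma_S\preceq48KI$. By \eqref{eq:extend}, it satisfies $\sum_S\Var_S\le(48K+1)\En_k$.

\textbf{Step 6: parameters.}
For $s=\lceil\ln(8k)/64\rceil$ we have $N=9k$, $r\le80k$, and $K\le C\ln(2k)$. This proves (i) and (ii). For general $s$, \eqref{eq:M} gives $\ln(r+k)\le Ck^{1/s}\ln(2k)$, which proves (iii).
\end{proof}

\section{Proof of the eigengap theorem}
\label{app:gap}
We use the bound of Ahmadian, Norouzi-Fard, Svensson, and Ward~\cite{ANSW} on the integrality gap of the standard linear program for Euclidean $k$-means, which is less than $7$. In the form needed here, let $p_x$ be finitely many Euclidean points with weights $\mu_x\ge0$. Suppose
\[
0\le\xi_{xy}\le o_y,\qquad\sum_y\xi_{xy}=1,\qquad\sum_yo_y\le k .
\]
Then some set $Y$ of at most $k$ indices satisfies
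\begin{equation}
\label{eq:lp}
\sum_x\mu_x\min_{y\in Y}|p_x-p_y|^2\le7\sum_{x,y}\mu_x\xi_{xy}|p_x-p_y|^2 .
\end{equation}
Real weights follow from unit weights by duplicating points and taking a limit.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $F=u$ and $\eta=(\lambda_1+\dots+\lambda_k)/\gamma$. Since $f_1$ is a nonzero constant, $u_x\ne0$ for every $x$. Apply Lemma~\ref{lem:kernel} with $\Theta=\{0\}$ and $t=1$, so that $\rho_x=|u_x|$. The map $\Phi_x=u_x\otimes\phi_x$ satisfies
\begin{align*}
|\Phi_x-\Phi_y|^2&=|u_x-u_y|^2+2\langle u_x,u_y\rangle(1-\kappa_{xy})\\
&\le3|u_x-u_y|^2
\end{align*}
by \eqref{eq:k2}. Define
\[
\mu_x=a_x|u_x|^2,\qquad\pi_{xy}=a_xa_y\langle u_x,u_y\rangle^2\le\mu_x\mu_y .
\]
Orthonormality gives $\sum_ya_yu_yu_y^\top=I_k$. Hence $\sum_y\pi_{xy}=\mu_x$ and $\sum_x\mu_x=k$.

Directly from the definitions, $\|\Phi\|_a^2=k$ and $\|\widehat\Phi\|_a^2=\sum_{x,y}\pi_{xy}\kappa_{xy}$. Thus \eqref{eq:spec} gives
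\[
\sum_{x,y}\pi_{xy}(1-\kappa_{xy})\le3\eta .
\]
Apply \eqref{eq:lp} with $p_x=\phi_x$, $\xi_{xy}=\pi_{xy}/\mu_x$, and $o_y=\mu_y$. Since $|\phi_x-\phi_y|^2=2(1-\kappa_{xy})$, there is an assignment $x\mapsto y(x)$ with at most $k$ values such that
\[
\sum_x\mu_x(1-\kappa_{x,y(x)})\le21\eta .
\]

Use the points $u_{y(x)}$ and the origin as centers. Fix $x$ and write $y=y(x)$. If $\kappa_{xy}\le2/\sqrt5$, sending $x$ to the origin costs $\mu_x\le10\mu_x(1-\kappa_{xy})$. Otherwise \eqref{eq:k3} gives $|u_y|\le\frac32|u_x|$, and \eqref{eq:k1} gives
\[
a_x|u_x-u_y|^2\le3\mu_x(\kappa_{xy}^{-1}-1)\le10\mu_x(1-\kappa_{xy}).
\]
Hence $c_{k+1}(u)\le210\eta$. Lemma~\ref{lem:delete} with $N=k+1$ now yields
\[
c_k(u)\le\bigl(218+2\sqrt{1680}\bigr)\eta\le300\eta .
\]

For $a=\ones$, let $U$ be the assignment matrix of an optimal partition. Then $W(U)$ is an orthogonal projection of rank at most $k$, and
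\[
\|W(U)-\Pi_k\|_F^2\le2\bigl(k-\tr(W(U)\Pi_k)\bigr)=2c_k(u).
\]
Finally, $\eta\le k\lambda_k/\lambda_{k+1}$ and $\|\Pi_k\|_F^2=k$.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\lceil4\Delta\rceil$, so that $s\le5\Delta\le(\ln k)/4$. Put $d_0=sk^{1/s}/e$ and $d=\lfloor d_0\rfloor$. With $\tau=(\ln k)/s\ge4$,
\[
d_0=(e^{\tau-1}/\tau)\ln k\ge5\ln k .
\]
Since $\ln k\ge20$, we have $d\ge\frac45d_0$. In particular, $d>s$ and $2^d>k$. The inequality $e^{\tau/2}\ge e\tau/2$ also gives $d_0\ge\frac12k^{1/(2s)}\ln k$. Therefore
\begin{equation}
\label{eq:dim}
d\ge\tfrac25\,k^{1/(10\Delta)}\ln k .
\end{equation}

Take the hypercube on $\{-1,1\}^d$, with $n=2^d$ vertices. Its Laplacian has eigenvalue $2j$ with multiplicity $\binom dj$. Because
\[
\sum_{j\le s}\binom dj\le(ed/s)^s\le k,
\]
we have $\lambda_{k+1}>2s$. Each coordinate function $\chi_i$ has eigenvalue $2$, so $\En_k(\chi_i)\le n/s$.

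Suppose $W$ is DS and $\alpha\En_k\le\En_W\le\alpha\Delta\En_k$. Since $\|W\|_2\le1$, testing with $f_n$ gives $\alpha\le2$. Thus $\En_W(\chi_i)\le2\Delta n/s\le n/2$.

Let $(X,Y)$ have joint law $W/n$. Both marginals are uniform, and the last inequality says that $\Pr(X_i\ne Y_i)\le1/4$. With entropy in natural units and $h$ the binary entropy function,
\[
H(X\mid Y)\le\sum_iH(X_i\mid Y_i)\le d\,h(1/4).
\]
Consequently $I(X;Y)\ge d(\ln2-h(1/4))\ge d/8$. On the other hand, Jensen's inequality and $\|W\|_2\le1$ give
\[
I(X;Y)=\sum_{x,y}\frac{W_{xy}}n\ln(nW_{xy})\le\ln\|W\|_F^2\le\ln\rank W .
\]
Combining these bounds with \eqref{eq:dim} proves the inequality in the theorem. For the last statement, take $\Delta=c_p\ln k$ with $c_p>0$ small enough and $k$ large.
\end{proof}

\end{document}
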